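\documentclass[amsmath,amssymb,onecolumn,notitlepage,aps,pra,11pt]{revtex4-2}
\usepackage{amsthm}
\usepackage{mathtools}
\usepackage{hyperref}

\newcommand{\CHSH}{\mathsf{CHSH}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}

\begin{document}

\title{Freedom of Choice in Causal Networks: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A classical model can violate a Bell inequality if the settings are correlated with the source. Chaves \emph{et al.} showed that, inside a network of independent sources, this correlation is bounded by three observable entropic expressions, and they deduced nonlinear Bell inequalities. Their derivation combines a Fourier--Motzkin elimination with two earlier optimization results. Here we give a short, self-contained proof. The three upper bounds come from one fact, applied to three families of independent variables: their information about the data adds up to at most the entropy of the data. The lower bounds follow from a parity argument and Jensen's inequality. The proof also covers the CGLMP and Mermin versions, and it justifies a constant that the original route through Pinsker's inequality misses by a factor of $\sqrt2$.
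\end{abstract}

\maketitle

\section{Introduction}

Bell's theorem~\cite{bell} excludes classical explanations of quantum correlations only if the measurement settings are independent of the source. Once this assumption is relaxed, such explanations return~\cite{brans}, and very little dependence is needed~\cite{hall,barrett}. For the Clauser--Horne--Shimony--Holt (CHSH) inequality~\cite{chsh}, Hall and Branciard~\cite{hb} found the least mutual information between settings and source that accounts for a given violation.

A network can limit the same quantity from above. Fritz~\cite{fritz} observed that a setting must be independent of the source if it is perfectly predicted by a variable that is. Chaves \emph{et al.}~\cite{source} made this quantitative. Their main theorem, Lemma~1 and Proposition~2 of Ref.~\cite{source}, bounds the measurement dependence by the minimum $\Theta$ of three observable expressions, and gives two nonlinear inequalities between $\Theta$ and the CHSH value.

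Their proof has three ingredients. The bounds defining $\Theta$ are the output of a Fourier--Motzkin elimination in the Shannon cone of six variables, and only the first is also proved by hand. One lower bound is taken from the optimization in Ref.~\cite{hb}. The other is taken from the linear programming analysis in Ref.~\cite{unifying} and converted with Pinsker's inequality. The theorem has since been applied to experimental data~\cite{polino}. Recently, Moreno \emph{et al.}~\cite{moreno} used linear programming to obtain different bounds, which are not entropic and tolerate more noise. We are not aware of another proof of the entropic theorem.

Our aim is to prove it without any of these three ingredients. The key step is that the tripartite information of the observed variables is at most what any one of them reveals about the source \emph{not} connected to it, given the other two. This takes one chain of inequalities, and the symmetry of the network does the rest. We use only textbook properties of entropy~\cite{cover} and Jensen's inequality.

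In Sec.~\ref{sec:model} we describe the model and prove the lower bounds. Sec.~\ref{sec:entropic} contains the key step. In Sec.~\ref{sec:bounds} we complete the proof, show that two hypotheses left implicit in Ref.~\cite{source} cannot be dropped, and treat more outcomes and more parties. Sec.~\ref{sec:networks} relates the results to the triangle network, and Sec.~\ref{sec:discussion} concludes.

\section{Freedom of choice in a network}\label{sec:model}

\subsection{The Causal Model}

Alice and Bob have settings $X,Y$ and outcomes $A,B$, and share a source $\Lambda$. Each has a further source, $U_x$ or $U_y$, which also feeds an auxiliary observed variable $R$. The classical models of Ref.~\cite{source} are the joint distributions
\begin{equation}\label{eq:model}
p(a,x|u_x,\lambda)\,p(b,y|u_y,\lambda)\,p(r|u_x,u_y)\,p(u_x)\,p(u_y)\,p(\lambda).
\end{equation}
The observed variables take finitely many values. No bound is placed on the sizes of the sources, and the settings may depend on $\Lambda$ in any way. Summing over $r$, $u_x$ and $u_y$ gives
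\begin{equation}\label{eq:local}
p(a,b,x,y|\lambda)=p(x|\lambda)\,p(y|\lambda)\,p(a|x,\lambda)\,p(b|y,\lambda),
\end{equation}
where the response to a setting of probability zero is chosen arbitrarily.

\subsection{The Cost of a Bell Violation}

Measurement dependence is quantified by $I(X,Y:\Lambda)$, in bits. For settings and outcomes in $\{0,1\}$, let
\begin{equation}
\CHSH=\sum_{a,b,x,y}(-1)^{a+b+xy}\,p(a,b|x,y).
\end{equation}
Call a run \emph{lost} if $A\oplus B\ne XY$. For uniform settings, $p(x,y)=1/4$, the probability of losing is $\epsilon=(4-\CHSH)/8$.

With $h$ the binary entropy, define
\begin{equation}
f_1(m)=2-h(m)-(1-m)\log_2 3,\qquad
f_2(m)=\left(\tfrac12-2m\right)^2\log_2 e .
\end{equation}
Both functions are convex and have zero derivative at $m=1/4$, so both decrease on $[0,1/4]$.

\begin{lemma}\label{lem:lower}
In a model \eqref{eq:local} with uniform settings and $\epsilon\le1/4$,
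\begin{equation}
f_i(\epsilon)\le I(X,Y:\Lambda),\qquad i=1,2.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\lambda$, and put $m=\min_{x,y}p(x,y|\lambda)$ and $D=2-H(X,Y|\Lambda=\lambda)$. Writing $\E$ for the average over $\lambda$, we have $\E D=I(X,Y:\Lambda)$.

Draw answers $a_0,a_1,b_0,b_1$ independently from the responses in \eqref{eq:local}. The four conditions $a_x\oplus b_y=xy$ add up to $0=1$ modulo $2$, so at least one fails. The losing probabilities of the four pairs of settings therefore sum to at least $1$. Each pair has probability at least $m$, so
\begin{equation}\label{eq:loss}
\E m\le\epsilon .
\end{equation}
It now suffices to show $D\ge f_i(m)$ for each $\lambda$, since Jensen's inequality and monotonicity then give $\E D\ge f_i(\E m)\ge f_i(\epsilon)$.

A distribution on four points, one of which has mass $m$, has entropy at most $h(m)+(1-m)\log_23$. This is $D\ge f_1(m)$.

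For $f_2$, put $s=\min_xp(x|\lambda)$ and $t=\min_yp(y|\lambda)$. By \eqref{eq:local}, $m=st$ and $D=2-h(s)-h(t)$. Expanding $h$ about $1/2$ and using $h''\le-4\log_2e$, we get
\begin{equation}
\frac{D}{\log_2e}\ \ge\ 2\left(\tfrac12-s\right)^2+2\left(\tfrac12-t\right)^2\ \ge\ (1-s-t)^2\ \ge\ \left(\tfrac12-2st\right)^2 .
\end{equation}
The last step holds because $1-s-t=(\tfrac12-2st)+\tfrac12(1-2s)(1-2t)$, and both terms are nonnegative.
\end{proof}

The bound $f_1$ is due to Hall and Branciard, and \eqref{eq:loss} is equivalent to Eq.~(34) of their paper~\cite{hb}. They sort deterministic responses into four classes and optimize the distribution of the settings. Above, this is replaced by the entropy estimate familiar from Fano's inequality. For models of the form \eqref{eq:local} they also find the exact minimum of $I(X,Y:\Lambda)$, a piecewise and partly implicit function. The function $f_2$ is an explicit lower bound on that minimum.

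\section{Entropic inequalities from independent sources}\label{sec:entropic}

If $P$ and $Q$ are independent, then for any finite variable $W$,
\begin{equation}\label{eq:cond}
I(P:W)\le I(P:W,Q)=I(P:W|Q).
\end{equation}
Adding $I(Q:W)$ and using the chain rule gives
\begin{equation}\label{eq:super}
I(P:W)+I(Q:W)\le I(P,Q:W).
\end{equation}
The same holds conditionally on any variable given which $P$ and $Q$ are independent. By iteration, mutually independent $P_1,\dots,P_k$ satisfy
\begin{equation}\label{eq:budget}
I(W:P_1)+\dots+I(W:P_k)\le H(W).
\end{equation}
These facts are standard. They also underlie the monogamy inequalities of Refs.~\cite{fritz,inferring}.

We write
\begin{equation}\label{eq:notation}
O=(X,Y,R),\qquad S=I(X:R)+I(Y:R),\qquad J=S-I(X,Y:R).
\end{equation}
Expanding in entropies shows that $J$ is the tripartite information
\[
I(X:Y:R)=H(X)+H(Y)+H(R)-H(X,Y)-H(X,R)-H(Y,R)+H(X,Y,R),
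\]
which is symmetric in the three variables and may have either sign.

\begin{lemma}\label{lem:key}
In every model \eqref{eq:model},
\begin{equation}
J\le I(R:\Lambda|X,Y),\qquad J\le I(Y:U_x|X,R),\qquad J\le I(X:U_y|Y,R).
\end{equation}
\end{lemma}

\begin{proof}
The variable $R$ is independent of $\Lambda$, and $X,Y$ are independent given $\Lambda$. By \eqref{eq:cond} and then the conditional form of \eqref{eq:super},
\begin{align*}
S&\le I(X:R|\Lambda)+I(Y:R|\Lambda)\le I(X,Y:R|\Lambda)\\
&=I(X,Y,\Lambda:R)=I(X,Y:R)+I(\Lambda:R|X,Y).
\end{align*}
This is the first inequality. Once $A$ and $B$ are summed out, \eqref{eq:model} is a triangle in which each pair among $X,Y,R$ shares one source. Since $J$ is symmetric, relabelling gives the other two.
\end{proof}

\section{Upper bounds on the measurement dependence}\label{sec:bounds}

We can now prove the two statements that form the main theorem of Ref.~\cite{source}.

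\begin{lemma}[Lemma 1 of Ref.~\cite{source}]\label{lem:upper}
Every model \eqref{eq:model}, with any numbers of settings and outcomes and any distribution of the settings, satisfies $I(X,Y:\Lambda)\le\Theta$, where
\begin{equation}\label{eq:theta}
\Theta\coloneqq\min\begin{cases}
H(X,Y|R),\\
H(X,Y)-I(X:Y:R)-I(X:R)-I(Y:R),\\
H(X,Y)+H(R)-2I(X:Y:R)-2I(X:R)-2I(Y:R).
\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
Put $\mu=I(X,Y:\Lambda)$. The chain rule and Lemma~\ref{lem:key} give
\begin{align*}
I(O:\Lambda)&=\mu+I(R:\Lambda|X,Y)\ge\mu+\max\{0,J\},\\
I(O:R,U_x)&=H(R)+I(X:U_x|R)+I(Y:U_x|X,R)\ge H(R)+J,\\
I(O:U_x)&=I(X,R:U_x)+I(Y:U_x|X,R)\ge I(X:R)+J .
\end{align*}
The last line also uses data processing along the Markov chain $X-U_x-R$. In the same way, $I(O:U_y)\ge I(Y:R)+J$. Now apply \eqref{eq:budget} with $W=O$ to three independent families:
\begin{alignat*}{2}
&\Lambda\text{ and }R:&\qquad \mu+H(R)&\le H(O),\\
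&\Lambda\text{ and }(R,U_x):&\qquad \mu+H(R)+2J&\le H(O),\\
&\Lambda,\ U_x\text{ and }U_y:&\qquad \mu+S+3J&\le H(O).
\end{alignat*}
By \eqref{eq:notation}, $H(O)=H(X,Y)+H(R)-S+J$. These are therefore the three bounds in \eqref{eq:theta}, in order.
\end{proof}

\begin{prop}[Proposition 2 of Ref.~\cite{source}]\label{prop:main}
Consider a model \eqref{eq:model} with binary outcomes and uniform binary settings. If $\CHSH\ge2$, then
\begin{equation}\label{eq:main1}
2-h\!\left(\frac{4-\CHSH}{8}\right)-\frac{4+\CHSH}{8}\log_23\le\Theta .
\end{equation}
For every value of $\CHSH$,
\begin{equation}\label{eq:main2}
\frac{\CHSH-2}{4}\le\sqrt{\frac{\Theta}{\log_2e}} .
\end{equation}
\end{prop}

\begin{proof}
If $\CHSH\ge2$, then $\epsilon=(4-\CHSH)/8\le1/4$, and Lemmas~\ref{lem:lower} and~\ref{lem:upper} give $f_i(\epsilon)\le\Theta$. For $i=1$ this is \eqref{eq:main1}, and for $i=2$ it is \eqref{eq:main2}. If $\CHSH<2$, the left side of \eqref{eq:main2} is negative, while $\Theta\ge0$ by Lemma~\ref{lem:upper}.
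\end{proof}

This completes the proof of the main theorem.

The constant in \eqref{eq:main2} deserves a comment. Ref.~\cite{source} obtains it from $(\CHSH-2)/4\le\mathcal M$, where $\mathcal M=\sum_{x,y,\lambda}|p(x,y,\lambda)-p(x,y)p(\lambda)|$, and from Pinsker's inequality in the form $\mathcal M^2\le I(X,Y:\Lambda)/\log_2e$. With this normalization, Pinsker's inequality has an additional factor $2$ on the right~\cite{cover}, so that route gives only $\sqrt{2\Theta/\log_2e}$. We recover the stated constant by using the independence of $X$ and $Y$ given $\Lambda$. Without that independence, the bound $f_2$ in Lemma~\ref{lem:lower} is false. The retrocausal model of Ref.~\cite{hb} reaches $\CHSH=2\sqrt2$ with about $0.046$ bits, whereas $f_2(\epsilon)\approx0.062$.

The same proof applies to $d\ge2$ outcomes. Consider the four differences
\begin{equation}\label{eq:diffs}
a_0-b_0,\qquad b_0-a_1-1,\qquad a_1-b_1,\qquad b_1-a_0,
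\end{equation}
one for each pair of settings. Let $\Delta\in\{0,\dots,d-1\}$ be the residue modulo $d$ of the one measured in a given run. The Collins--Gisin--Linden--Massar--Popescu (CGLMP) expression~\cite{cglmp} is
\begin{equation}\label{eq:cglmp}
I_d=\sum_{x,y}\sum_{k=0}^{\lceil d/2\rceil-1}\left(1-\frac{2k}{d-1}\right)\big[p(\Delta=k|x,y)-p(\Delta=d-1-k|x,y)\big].
\end{equation}

\begin{prop}\label{prop:cglmp}
For $d$ outcomes and uniform binary settings, Proposition~\ref{prop:main} holds with $I_d$ in place of $\CHSH$.
\end{prop}

\begin{proof}
Every value $j$ of $\Delta$ has coefficient $1-2j/(d-1)$ in \eqref{eq:cglmp}. If we define the loss of a run as $\Delta/(d-1)$, the mean loss is thus $\epsilon=(4-I_d)/8$. The differences \eqref{eq:diffs} sum to $-1$, so their residues sum to at least $d-1$. Hence the four losses are nonnegative and sum to at least $1$. This gives \eqref{eq:loss}, which was the only step involving the outcomes.
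\end{proof}

The analogue of \eqref{eq:main2} is Proposition~3 of Ref.~\cite{source}. The description of $I_d$ by mean residues is known; see Ref.~\cite{agg}.

\subsection{Examples: The Role of the Hypotheses}

Proposition~2 of Ref.~\cite{source} is printed without the conditions $p(x,y)=1/4$ and $\CHSH\ge2$. Both are assumed in the result of Ref.~\cite{hb} on which it rests, and neither can be dropped.

First, let $X=U_x$ and $Y=U_y$ be fair bits, let $R=(U_x,U_y)$, and let the outcomes be independent fair coins. Then $\CHSH=0$ and $\Theta=0$, but the left side of \eqref{eq:main1} is $1-\frac12\log_23>0$.

Second, let $\Lambda=(X,Y)$ consist of two independent bits, each equal to $1$ with probability $\delta>0$. Take $A=0$, $B=XY$ and $R$ constant. Then $\CHSH=4$ and $\Theta\le2h(\delta)$, so both \eqref{eq:main1} and \eqref{eq:main2} fail for small $\delta$. That biased settings make a violation cheap was already noted in Ref.~\cite{hb}.

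Our proof does give a statement for arbitrary $p(x,y)$. Let $\epsilon$ be the actual probability of losing. The only change in Lemma~\ref{lem:lower} is that $\E D=I(X,Y:\Lambda)+2-H(X,Y)$. Hence, whenever $\epsilon\le1/4$,
\begin{equation}
f_i(\epsilon)\le\Theta+2-H(X,Y),\qquad i=1,2.
\end{equation}

\subsection{The Multipartite Case}

For $n$ parties, the models are
\begin{equation}\label{eq:multi}
p(r|u_1,\dots,u_n)\,p(\lambda)\prod_{i=1}^np(a_i,x_i|u_i,\lambda)\,p(u_i).
\end{equation}
Let $\boldsymbol X=(X_1,\dots,X_n)$. Since $R$ and $\Lambda$ are independent, \eqref{eq:budget} with $W=\boldsymbol X$ gives
\begin{equation}\label{eq:multiupper}
I(\boldsymbol X:\Lambda)\le H(\boldsymbol X|R),
\end{equation}
which is Lemma~4 of Ref.~\cite{source}, by essentially the argument given there. For three parties with binary settings and outcomes, the Mermin expression~\cite{mermin} is
\begin{equation}
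M=\sum_{\boldsymbol x\in\{001,010,100,111\}}\ \sum_{\boldsymbol a}(-1)^{a_1+a_2+a_3+x_1x_2x_3}\,p(\boldsymbol a|\boldsymbol x).
\end{equation}
Ref.~\cite{source} treats it by a separate optimization in an appendix. Here it reduces to the bipartite argument.

\begin{prop}[Proposition 5 of Ref.~\cite{source}]\label{prop:mermin}
In a model \eqref{eq:multi} with $n=3$, uniform settings and $M\ge2$,
\begin{equation}
1-\frac12h\!\left(\frac{4-M}{8}\right)-\frac{4+M}{16}\log_23\le H(\boldsymbol X|R).
\end{equation}
\end{prop}

\begin{proof}
Let $T=X_1\oplus X_2\oplus X_3$, and condition on $T=1$. Then $\boldsymbol X$ is uniform on four triples, and the local responses $p(a_i|x_i,\lambda)$ are unchanged. The condition $A_1\oplus A_2\oplus A_3=X_1X_2X_3$ fails with probability $\epsilon=(4-M)/8$. Its four instances contain each of the six local answers twice, so they add up to $0=1$ modulo $2$. The proof of the bound $f_1$ in Lemma~\ref{lem:lower} used nothing more, and therefore $I(\boldsymbol X:\Lambda|T=1)\ge f_1(\epsilon)$. Since $T$ is a function of $\boldsymbol X$ and $p(T=1)=1/2$,
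\[
\tfrac12f_1(\epsilon)\le I(\boldsymbol X:\Lambda|T)\le I(\boldsymbol X:\Lambda).
\]
Now apply \eqref{eq:multiupper}.
\end{proof}

\section{Relation to the triangle network}\label{sec:networks}

As observed in Ref.~\cite{source}, Eq.~\eqref{eq:model} is the general classical model of the triangle network with outputs $(A,X)$, $(B,Y)$ and $R$. Propositions~\ref{prop:main} and~\ref{prop:cglmp} are thus Bell inequalities for that network. Proposition~\ref{prop:mermin} applies in the same way to the network \eqref{eq:multi} with outputs $(A_i,X_i)$ and $R$.

Our argument also gives a short proof of two older results. Data processing along $X-\Lambda-Y$ gives $I(X:Y)\le I(X,Y:\Lambda)$. Inserting this into the second and third bounds of Lemma~\ref{lem:upper} yields
\begin{multline}
I(X:Y:R)+I(X:Y)+I(X:R)+I(Y:R)\\
\le\min\Big\{H(X,Y),\ \tfrac12\big[H(X)+H(Y)+H(R)\big]\Big\}.
\end{multline}
These are the two triangle inequalities involving the tripartite information that Chaves, Luft and Gross~\cite{clg} found by elimination.

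\section{Discussion}\label{sec:discussion}

We have proved all three upper bounds on measurement dependence of Ref.~\cite{source}, and the resulting CHSH, CGLMP and Mermin inequalities, with their stated constants. The proof also explains the form of $\Theta$, which can be written as
\begin{equation}
\Theta=H(O)-\max\{H(R),\ H(R)+2J,\ S+3J\}.
\end{equation}
Each entry corresponds to a choice of variables that are independent of $\Lambda$ and use up part of the entropy of the data. The coefficients $2$ and $3$ count the applications of Lemma~\ref{lem:key}.

The elimination in Ref.~\cite{source} additionally shows that no further bound of Shannon type exists. That claim is not part of the theorem, and we have not reproved it. Nor does our proof improve the tolerance of the inequalities to noise, for which the methods of Ref.~\cite{moreno} are better suited. Lemma~\ref{lem:key}, however, needs only one independence and one conditional independence for each source. It may therefore be useful in networks that are too large for elimination.

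\begin{thebibliography}{99}

\bibitem{bell} J. S. Bell, On the Einstein Podolsky Rosen paradox, Physics \textbf{1}, 195 (1964).

\bibitem{brans} C. H. Brans, Bell's theorem does not eliminate fully causal hidden variables, Int. J. Theor. Phys. \textbf{27}, 219 (1988).

\bibitem{hall} M. J. W. Hall, Local deterministic model of singlet state correlations based on relaxing measurement independence, Phys. Rev. Lett. \textbf{105}, 250404 (2010).

\bibitem{barrett} J. Barrett and N. Gisin, How much measurement independence is needed to demonstrate nonlocality?, Phys. Rev. Lett. \textbf{106}, 100406 (2011).

\bibitem{chsh} J. F. Clauser, M. A. Horne, A. Shimony, and R. A. Holt, Proposed experiment to test local hidden-variable theories, Phys. Rev. Lett. \textbf{23}, 880 (1969).

\bibitem{hb} M. J. W. Hall and C. Branciard, Measurement-dependence cost for Bell nonlocality: Causal versus retrocausal models, Phys. Rev. A \textbf{102}, 052228 (2020). Equation numbers refer to arXiv:2007.11903.

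\bibitem{fritz} T. Fritz, Beyond Bell's theorem: Correlation scenarios, New J. Phys. \textbf{14}, 103001 (2012).

\bibitem{source} R. Chaves, G. Moreno, E. Polino, D. Poderini, I. Agresti, A. Suprano, M. R. Barros, G. Carvacho, E. Wolfe, A. Canabarro, R. W. Spekkens, and F. Sciarrino, Causal networks and freedom of choice in Bell's theorem, PRX Quantum \textbf{2}, 040323 (2021). Statements and their numbers refer to arXiv:2105.05721.

\bibitem{unifying} R. Chaves, R. Kueng, J. B. Brask, and D. Gross, Unifying framework for relaxations of the causal assumptions in Bell's theorem, Phys. Rev. Lett. \textbf{114}, 140403 (2015).

\bibitem{polino} E. Polino \emph{et al.}, Experimental nonclassicality in a causal network without assuming freedom of choice, Nat. Commun. \textbf{14}, 909 (2023), arXiv:2210.07263.

\bibitem{moreno} G. Moreno, E. Polino, G. Rodari, D. Poderini, A. Canabarro, E. Wolfe, R. W. Spekkens, F. Sciarrino, and R. Chaves, Bounding freedom of choice via causal network embeddings, arXiv:2611.14791 (2026).

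\bibitem{cover} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. (Wiley, 2006).

\bibitem{inferring} R. Chaves, L. Luft, T. O. Maciel, D. Gross, D. Janzing, and B. Sch\"olkopf, Inferring latent structures via information inequalities, arXiv:1407.2256 (2014).

\bibitem{cglmp} D. Collins, N. Gisin, N. Linden, S. Massar, and S. Popescu, Bell inequalities for arbitrarily high-dimensional systems, Phys. Rev. Lett. \textbf{88}, 040404 (2002).

\bibitem{agg} A. Ac\'in, R. Gill, and N. Gisin, Optimal Bell tests do not require maximally entangled states, Phys. Rev. Lett. \textbf{95}, 210402 (2005).

\bibitem{mermin} N. D. Mermin, Extreme quantum entanglement in a superposition of macroscopically distinct states, Phys. Rev. Lett. \textbf{65}, 1838 (1990).

\bibitem{clg} R. Chaves, L. Luft, and D. Gross, Causal structures from entropic information: Geometry and novel scenarios, New J. Phys. \textbf{16}, 043001 (2014), arXiv:1310.0284.

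\end{thebibliography}

\end{document}
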